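\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Cover}{\operatorname{Cover}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{An Output-Sensitive Spreading Technique for Constrained Multi-objective Optimization Problems with Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, a spreading technique is developed whose cost is governed by the size of the Pareto front. Suppose that $N$ feasible points suffice to approximate the front of a convex problem with $m$ objectives to within $\delta$. Without knowing $N$, the technique solves $(m/\delta)^{O(\ln(1/\delta)(1+\ln N))}$ scalar convex sub-problems. It returns at most $N$ points, up to a polylogarithmic factor, which approximate the whole front to within $O(\delta\ln(1/\delta))$. Earlier general guarantees are exponential in $m$. The main tool is a Helly type theorem in which the logarithm of $N$ takes the place of the dimension. Lower bounds show that neither the quasi-polynomial cost nor the loss of accuracy can be avoided. At fixed accuracy, $m^{\Theta(\ln N)}$ sub-problems are necessary and sufficient. The smallest loss factor which permits a quasi-polynomial bound is $\Theta(\ln(1/\delta)/\ln\ln(1/\delta))$. Corresponding hardness results are proved for explicitly given linear problems.

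\medskip
\noindent\textbf{Keywords:} multi-objective optimization $\cdot$ spreading technique $\cdot$ approximate Pareto set $\cdot$ output-sensitive complexity $\cdot$ Helly type theorem

\noindent\textbf{Mathematics Subject Classification:} 90C29 $\cdot$ 90C25 $\cdot$ 90C60 $\cdot$ 52A35
\end{abstract}

\section{Introduction}

Line search methods for multi-objective optimization, from steepest descent (\cite{FS}) to the SQP method of Ansary and Panda (\cite{AP}), produce one point in each run. A spreading technique is needed to turn such runs into an approximation of the Pareto front. In \cite{AP} the initial points are placed on a line segment (\textit{LINE}) or drawn at random (\textit{RAND}). That paper closes by observing that no one spreading technique is satisfactory on every type of problem, and leaves the matter for future work. Methods which improve a whole list of points are studied in \cite{FV,LMP,CDLL}, where the guarantees concern criticality of the points in the list. In this article the question raised in \cite{AP} is taken in the following form. Is there one technique which covers the whole front of every problem, at a cost comparable to the number of points which that particular front requires?

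Let the $m$ objectives be scaled to $[0,1]$, and let $N=N(\delta)$ be the least number of feasible points which approximate the front to within $\delta$. Papadimitriou and Yannakakis (\cite{PY}) obtain such an approximation by solving a sub-problem at each node of a grid, which takes about $\delta^{-(m-1)}$ sub-problems. But $N$ can be far smaller. If the front is a curve of bounded length in the maximum norm, then $N=O(1/\delta)$ for every $m$. Approximations of nearly minimum size are constructed in \cite{VY,KP,DY}. For general $m$ they are extracted from the grid, and so the cost remains exponential in $m$. Outer approximation methods for convex problems (\cite{LRU}) enumerate vertices of polyhedra in $\R^m$, and their output-sensitive analysis in the linear case (\cite{BM}) keeps $m$ fixed. For variable $m$, the minimal integer solutions of an explicit monotone system of linear inequalities can be listed in incremental quasi-polynomial time (\cite{BEGKM}). This does not settle the question, since a front is given only implicitly and can have exponentially many minimal grid points when $N=1$. To our knowledge, no output-sensitive bound which is subexponential in $m$ has been available, even for linear problems.

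Here such a bound is proved for all convex problems. For any integer $L\ge1$, the proposed technique approximates the front to within $4(L+4)\delta$ after solving
\[
(m/\delta)^{O\left(L\,\delta^{-1/L}\,(1+\ln N)\right)}
\]
sub-problems (Theorem \ref{main}). For $L=\lceil\log_2(1/\delta)\rceil$ this number, and all the other work, is quasi-polynomial, that is, its logarithm is polynomial in $\ln m$, $\ln(1/\delta)$ and $\ln N$. Both the factor $\ln N$ and a factor $\delta^{-\Omega(1/L)}$ in the exponent are shown to be necessary, each on its own family of problems (Theorem \ref{lower}). Without convexity no such technique exists, even if the sub-problems are solved globally.

The technique rests on Theorem \ref{helly}: if every small group of objectives can meet prescribed bounds, then all objectives together can nearly meet them. With groups of $n+1$ objectives, where $n$ is the number of variables, this is a known consequence of Helly's theorem (see \cite{EN}). Our group size depends on neither $n$ nor $m$. One round of the proof is the argument by sampling and the minimax theorem which appears in \cite{Alt,LY,MY}. A single round leaves a factor $1/\delta$ in the group size, and the new step is an iteration which removes it. The passage from a Helly property to a shrinking set of candidates is borrowed from query learning (\cite{HPRW,HLM}), and the recursion resembles that of \cite{EH} for decision trees. The final greedy reduction follows \cite{KP,DY}.

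The article is arranged as follows. Section \ref{pre} fixes the notation and the sub-problem. The spreading technique is developed in Section \ref{tech} and analyzed in Section \ref{conv}. Section \ref{low} contains the lower bounds and a comparison with multi-start.

\section{Preliminaries}\label{pre}

The problem under study is
\begin{align*}
MOP:\quad &\min\ \left(f_1(x),f_2(x),\dots,f_m(x)\right)\\
&\mbox{s.t. } g_i(x)\le0,\quad i=1,2,\dots,p,
\end{align*}
where $m\ge2$, the functions $f_j,g_i:\R^n\to\R$ are convex, and the feasible set $X$ is nonempty and bounded. The objectives are scaled so that $0\le f_j\le1$ on $X$. Write $f=(f_1,\dots,f_m)$ and $\Lambda_m=\{1,\dots,m\}$. Vectors are compared componentwise, and ``$u\le v$ on $J$'' means $u_j\le v_j$ for all $j\in J$. The vector of ones is $\one$, and the indicator vector of $J\subseteq\Lambda_m$ is $\one_J$. The set
\[
P=f(X)+\R^m_+
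\]
is closed and convex, and its minimal points form the Pareto front.

\begin{definition}
A finite set $Y\subseteq X$ is an \emph{$\varepsilon$-Pareto set} if for every $x\in X$ there is $y\in Y$ with $f(y)\le f(x)+\varepsilon\one$. The least cardinality of an $\varepsilon$-Pareto set is denoted by $N(\varepsilon)$.
\end{definition}

This is the additive form of the definition in \cite{PY}. Throughout, $K\ge2$ is an integer and $\delta=1/K$. A \emph{grid vector} is an element of $(\delta\mathbb Z)^m$. The problem is accessed through the sub-problem (\cite{PS})
\[
SP(u):\quad \min_{t,\,x}\ t\quad\mbox{s.t. } f_j(x)-u_j\le t,\ j\in\Lambda_m,\quad x\in X .
\]
As in the direction finding problem of \cite{AP}, one variable $t$ bounds all the objectives. So $SP(u)$ is a feasible convex program for every $u$. Its optimal value is nonpositive exactly when $u\in P$.

\begin{definition}\label{call}
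A \emph{call} at $u\in\R^m$ either returns $x\in X$ with $f(x)\le u+\delta\one$, or reports correctly that $u\notin P$.
\end{definition}

One solution of $SP(u)$ to within $\delta$ of its optimal value provides a call. For linear problems this takes polynomial time.

Besides the minimax theorem for matrix games, the following result is used in the upper bound (\cite{Chv}). If a set with $M$ elements is covered by $N$ members of a given family of subsets, then the greedy rule, which repeatedly takes the member containing the most uncovered elements, finds a cover with at most $N(1+\ln M)$ members.

\section{A spreading technique for MOP}\label{tech}

We first show that membership in $P$ is nearly decided by sub-problems with few objectives.

\begin{theorem}\label{helly}
Let $N=N(\delta)$ and $\beta\in(0,1]$, and let $L$ and $q$ be positive integers with $q\ge(\ln N)/\beta$. Let $u\in\R^m_+$. Suppose that for every $J\subseteq\Lambda_m$ with $|J|\le Lq$ there is $x\in X$ with $f(x)\le u$ on $J$. Then
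\[
u+(L\delta+\beta^L)\one\in P .
\]
\end{theorem}

\pf We prove the following statement for $s=0,1,\dots,L$.

\medskip
$(A_s)$\quad For every $J$ with $|J|\le(L-s)q$ there is $x\in X$ such that
\[
f(x)\le u+s\delta\one\ \mbox{ on } J\qquad\mbox{and}\qquad f(x)\le u+(s\delta+\beta^s)\one .
\]
The statement $(A_0)$ follows from the hypothesis, since $f(x)\le\one\le u+\one$. The statement $(A_L)$ with $J=\emptyset$ is the conclusion.

Suppose $(A_s)$ holds with $s<L$, and fix $J$ with $|J|\le(L-s-1)q$. Put $\bar u=u+(s+1)\delta\one$. Let $Y$ be a $\delta$-Pareto set with $N$ points, and define
\[
F=\{y\in Y:\ f(y)\le\bar u\mbox{ on }J,\ \ f(y)\le\bar u+\beta^s\one\},\qquad
E(y)=\{j\in\Lambda_m: f_j(y)>\bar u_j\}.
\]
Take any indices $j_1,\dots,j_q$. Apply $(A_s)$ to $J\cup\{j_1,\dots,j_q\}$ and approximate the resulting point by a member of $Y$. This gives $y\in F$ such that $E(y)$ contains none of $j_1,\dots,j_q$.

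Now let $\lambda$ be any probability distribution on $\Lambda_m$, and draw $j_1,\dots,j_q$ independently from $\lambda$. Every outcome misses $E(y)$ for some $y\in F$. Hence
\[
1\le\sum_{y\in F}\big(1-\lambda(E(y))\big)^q\le N\exp\Big(-q\min_{y\in F}\lambda(E(y))\Big),
\]
and so $\min_{y\in F}\lambda(E(y))\le\beta$. By the minimax theorem there are weights $\pi_y\ge0$, $y\in F$, with sum one, such that
\[
\sum_{y:\ j\in E(y)}\pi_y\le\beta\qquad\mbox{for all } j\in\Lambda_m .
\]
Put $x=\sum_{y\in F}\pi_y\,y\in X$. Every $y\in F$ satisfies $f(y)\le\bar u+\beta^s\one_{E(y)}$, and $E(y)$ does not meet $J$. By convexity, $f(x)\le\bar u$ on $J$ and $f(x)\le\bar u+\beta^{s+1}\one$. This is $(A_{s+1})$.\qed

\medskip
One may read Theorem \ref{helly} as a reduction of the number of objectives. Take $\beta=1/2$ and $L=\lceil\log_2K\rceil$, and let $x^*$ be weakly efficient. Then there is a group of $O(\ln K\,(1+\ln N))$ objectives such that no feasible point improves on $x^*$ by $(L+2)\delta$ in all of them. To see this, apply the theorem to $u=f(x^*)-(L+2)\delta\one$. If this vector has a negative entry, that objective alone serves.

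The theorem suggests solving only sub-problems with at most $k$ objectives, and working afterwards with the table of answers. Suppose a call has been made at every vector of $\{0,\delta,\dots,1\}^m$ which has at most $k$ entries smaller than $1$. For a grid vector $u\ge0$ and $J\subseteq\Lambda_m$, let $u^J$ have the entries $\min\{u_j,1\}$ for $j\in J$ and $1$ for $j\notin J$.

\begin{definition}
A grid vector $u$ is \emph{admissible} if $u\ge0$ and the call at $u^J$ returned a point for every $J$ with $|J|\le k$.
\end{definition}

\begin{lemma}\label{adm}
Let $u$ be a grid vector.
\begin{enumerate}[(I)]
\item If for every $J$ with $|J|\le k$ there is $z\in P$ with $z\le u$ on $J$, then $u$ is admissible. In particular this holds if $u\in P$.
\item Let $k=L\lceil\ell K^{1/L}\rceil$, where $\ell\ge\max\{1,\ln N(\delta)\}$. If $u$ is admissible, then $u+(L+2)\delta\one\in P$.
\end{enumerate}
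\end{lemma}

\pf (I) The sets $J$ with one element give $u\ge0$. Since $f\le\one$ on $X$, the hypothesis gives $u^J\in P$. So the call at $u^J$ must return a point.

(II) For $|J|\le k$, the point returned at $u^J$ satisfies $f(x)\le u+\delta\one$ on $J$. Apply Theorem \ref{helly} to $u+\delta\one$ with $\beta=K^{-1/L}$ and $q=\lceil\ell K^{1/L}\rceil$, and note that $\beta^L=\delta$.\qed

\medskip
It remains to select from the admissible vectors a few which cover $P$, without searching the whole grid. The following procedure treats the part of $P$ below a grid vector $u$. It covers recursively the regions in which some objective is small, and uses one vector for all that is left. Let $u[j,v]$ denote $u$ with the entry $u_j$ replaced by $\min\{u_j,v\}$, and put
\[
\rho=(L+5)\delta .
\]

\noindent\textbf{Procedure} $\Cover(u,d)$, for an integer $d\ge0$.
\begin{enumerate}[(a)]
\item If $u$ is not admissible, return the empty list.
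\item If $d=0$, report failure.
\item For every $j\in\Lambda_m$ and $v\in\{-\delta,0,\delta,\dots,1\}$ run $\Cover(u[j,v],d-1)$. Let $v_j$ be the largest $v$ for which a list is returned, and let $\C_j$ be that list.
\item Put $c=(v_1,\dots,v_m)+\rho\one$. If $c$ is admissible, return $\{c\}\cup\C_1\cup\dots\cup\C_m$. Otherwise report failure.
\end{enumerate}
The number $v_j$ exists because $v=-\delta$ gives the empty list. The procedure makes no calls. In the complete technique, $\ell$ is a guess for the unknown number $\ln N(\delta)$.

\begin{algorithm}\label{alg}(A spreading algorithm)
\begin{enumerate}[{Step} 1.]
\item (Initialization) Choose integers $K\ge2$ and $L\ge1$. Set $\ell:=1$.
\item Set $k=L\lceil\ell K^{1/L}\rceil$ and $d=(k+1)\ell+1$. Make a call at every vector of $\{0,\delta,\dots,1\}^m$ with at most $k$ entries smaller than $1$, unless it has been made before.
\item Run $\Cover(\one,d)$. If it fails, go to Step 6. Otherwise let $\C$ be the list returned.
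\item Say that $c'$ \emph{represents} $c$ if $c'\le c+(2L+8)\delta\one$. By the greedy rule choose $\C'\subseteq\C$ so that every member of $\C$ is represented by a member of $\C'$. If $|\C'|>\exp(\ell)(1+d\ln m)$, go to Step 6.
\item For every $c'\in\C'$ make a call at $c'+(L+2)\delta\one$. If all these calls return points, output these points and stop.
\item Set $\ell:=\ell+1$ and go to Step 2.
\end{enumerate}
\end{algorithm}

\section{Convergence and complexity}\label{conv}

In this section it is proved that any output of Algorithm \ref{alg} covers the front, and that the algorithm stops once $\ell\ge\ln N(\delta)$. The first lemma holds for every value of $\ell$.

\begin{lemma}\label{sound}
Suppose $\Cover(u,d)$ returns a list $\C$. Then $|\C|\le(m^d-1)/(m-1)$, all members of $\C$ are admissible, and for every $z\in P$ with $z\le u$ there is $c\in\C$ with $c\le z+\rho\one$.
\end{lemma}

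\pf We use induction on $d$. If the list is returned in (a), then $u\notin P$ by Lemma \ref{adm}(I), and so there is no $z\in P$ with $z\le u$. Suppose it is returned in (d). The first two assertions follow at once from those for $\C_1,\dots,\C_m$. Let $z\in P$ and $z\le u$. If $z_j\le v_j$ for some $j$, then $z\le u[j,v_j]$ and a member of $\C_j$ serves. Otherwise $z_j>v_j$ for all $j$, and the vector $c$ of (d) serves.\qed

\begin{lemma}\label{complete}
If $\ell\ge\ln N(\delta)$, then Step 3 returns a list.
\end{lemma}

\pf Round the objective vectors of a smallest $\delta$-Pareto set upwards to the grid. This gives a set $S\subseteq P\cap\{0,\delta,\dots,1\}^m$ with $|S|\le N(\delta)$, such that every $z\in P$ has some $s\in S$ with $s\le z+2\delta\one$. For a grid vector $u$ put
\[
S(u)=\{s\in S:\ s\le u+(L+4)\delta\one\}.
\]
By Lemma \ref{adm}(II), $S(u)\ne\emptyset$ whenever $u$ is admissible. We prove by induction on $h$ that
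\begin{equation}\label{claim}
|S(u)|<(1+1/k)^h\quad\Longrightarrow\quad\Cover(u,h)\mbox{ returns a list.}
\end{equation}
This is clear if $u$ is not admissible, which includes the case $h=0$. So let $u$ be admissible and $h\ge1$, and write $\nu=|S(u)|\ge1$.

For each $j$ let $w_j$ be the least number in $\{0,\delta,\dots,1\}$ such that at most $\nu/(k+1)$ members of $S(u)$ have $s_j>w_j$. Then more than $\nu/(k+1)$ members have $s_j\ge w_j$. We claim that $v_j\ge w_j-\rho$ in (c). This is trivial if $w_j-\rho<-\delta$. Otherwise $v=w_j-\rho$ is one of the values tried. Every member of $S(u[j,v])$ lies in $S(u)$ and satisfies $s_j\le v+(L+4)\delta<w_j$. Therefore
\[
|S(u[j,v])|<\nu-\frac{\nu}{k+1}<(1+1/k)^{h-1},
\]
and $\Cover(u[j,v],h-1)$ returns a list by the induction hypothesis. The claim follows, so the vector $c$ of (d) satisfies $c\ge w$.

Let $|J|\le k$. At most $k\nu/(k+1)<\nu$ members of $S(u)$ exceed $w$ somewhere on $J$. Hence some $s\in S(u)\subseteq P$ satisfies $s\le w\le c$ on $J$. By Lemma \ref{adm}(I), $c$ is admissible. This proves (\ref{claim}).

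Finally $\ln(1+1/k)\ge1/(k+1)$, so that $(1+1/k)^d>\exp(\ell)\ge|S|$. Thus (\ref{claim}) applies to $\Cover(\one,d)$.\qed

\begin{lemma}\label{prune}
If $\ell\ge\ln N(\delta)$, then $|\C'|\le N(\delta)(1+d\ln m)$ and the algorithm stops in Step 5.
\end{lemma}

\pf Let $Y$ be a smallest $\delta$-Pareto set. By Lemmas \ref{sound} and \ref{complete}, every $y\in Y$ has some $c_y\in\C$ with $c_y\le f(y)+(L+5)\delta\one$. Let $c\in\C$. Since $c$ is admissible, $c+(L+2)\delta\one\in P$. So some $y\in Y$ satisfies $f(y)\le c+(L+3)\delta\one$, and then $c_y$ represents $c$. Thus $N(\delta)$ members of $\C$ represent all of $\C$. As $|\C|\le m^d$, the greedy rule gives the stated bound and the test in Step 4 is passed. All the vectors of Step 5 lie in $P$, so every call returns a point.\qed

\begin{theorem}\label{main}
Let $N=N(\delta)$ and
\[
\ell=\max\{1,\lceil\ln N\rceil\},\qquad k=L\lceil\ell K^{1/L}\rceil,\qquad d=(k+1)\ell+1 .
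\]
Algorithm \ref{alg} outputs a $4(L+4)\delta$-Pareto set with at most $N(1+d\ln m)$ points. It makes at most
\[
(mK+1)^k+5N(1+d\ln m)=(mK)^{O(k)}
\]
calls and performs $(mK)^{O(d)}$ other operations.
\end{theorem}

\pf
(i) \emph{Accuracy.} By Lemma \ref{prune} the algorithm stops in some round $\ell'\le\ell$. Let $x\in X$. Lemma \ref{sound} gives $c\in\C$ with $c\le f(x)+(L+5)\delta\one$. Step 4 gives $c'\in\C'$ with $c'\le c+(2L+8)\delta\one$. Step 5 gives an output $y$ with $f(y)\le c'+(L+3)\delta\one$. Together, $f(y)\le f(x)+(4L+16)\delta\one$.

(ii) \emph{Size.} If $\ell'=\ell$, use Lemma \ref{prune}. If $\ell'<\ell$, then $\exp(\ell')\le N$ and the test in Step 4 gives the bound.

(iii) \emph{Cost.} A vector of Step 2 is described by $k$ symbols, each of which is a blank or one of $mK$ pairs of an index and a value. So Step 2 makes at most $(mK+1)^k$ calls over all rounds. Step 5 makes at most $(1+d\ln m)\sum_{i=1}^{\ell}\exp(i)\le5N(1+d\ln m)$ calls. In one round the procedure is entered at most $(m(K+2))^{d+1}$ times. A test of admissibility reads at most $(m+1)^k$ entries of the table, and $k\le d$. The greedy rule takes time polynomial in $m$ and $|\C|\le m^d$.\qed

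\medskip
Three choices of $L$ are of interest.

\begin{corollary}\label{cor}
With $N$ and $\ell$ as in Theorem \ref{main}, the following hold.
\begin{enumerate}[(I)]
\item For $L=\lceil\log_2K\rceil$, the accuracy is $O(\delta\ln K)$, the number of calls is $(mK)^{O(\ell\ln K)}$, and the output has $O(N\ell^2\ln K\ln m)$ points.
\item For $K\ge16$ and $L=\lceil\ln K/\ln\ln K\rceil$, the accuracy is $O(\delta\ln K/\ln\ln K)$ and the number of calls is $(mK)^{O(\ell\ln^2K)}$.
\item For $L=1$, the accuracy is $20\delta$ and the number of calls is $(mK)^{O(K\ell)}$. For fixed $\delta$ this is $m^{O(1+\ln N)}$.
\end{enumerate}
In cases (I) and (II) the total work is quasi-polynomial.
\end{corollary}

The guarantee can be expressed in terms of the two qualities which are measured in \cite{AP}. Put $\varepsilon=4(L+4)\delta$.

\medskip
\noindent\textbf{Purity:} Delete the outputs which are dominated by other outputs. What remains is still an $\varepsilon$-Pareto set. No $x\in X$ satisfies $f(x)<f(y)-\varepsilon\one$ for a remaining point $y$, since the output which approximates $x$ would dominate $y$.

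\medskip
\noindent\textbf{Spread:} Let $x$ be properly efficient with trade-off bound $M$ in the sense of \cite{Geo}, and let $y$ be an output with $f(y)\le f(x)+\varepsilon\one$. If $f_j(y)<f_j(x)$, then by definition $f_j(x)-f_j(y)\le M(f_i(y)-f_i(x))\le M\varepsilon$ for some $i$. Thus $f_j(x)-M\varepsilon\le f_j(y)\le f_j(x)+\varepsilon$ for all $j$. So an interval of values of $f_j$ which are attained at such points $x$, and which contains no output value, has length at most $(1+M)\varepsilon$. Gaps of this kind are what the $\Gamma$ metric records.

\section{Lower bounds and discussion}\label{low}

For the lower bounds on calls, a method is granted more than Algorithm \ref{alg} uses. We take $n=m$ and $f(x)=x$, and $X$ is a polytope which is known only through a solver. In one call the method chooses any convex function $\varphi:\R^m\to\R$ and receives an exact minimizer of $\varphi$ over $X$, ties being broken by the solver. This includes $SP(u)$, weighted sums and projections. The method may be randomized, and it has to succeed with probability at least $1/2$ on each problem.

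Split $\Lambda_m$ into blocks $G_1,\dots,G_r$, each with at least $b$ elements. A \emph{transversal} $B=\{B_1,\dots,B_r\}$ contains one index $B_i$ from each block $G_i$. Put $z^B=\one-\one_B$. For a finite set $V\subseteq[0,1]^m$ define
\[
P_0=\conv V+\R^m_+,\qquad P_B=\conv(V\cup\{z^B\})+\R^m_+,\qquad X_B=P_B\cap[0,1]^m .
\]
We say that $\lambda\in\R^m_+$ \emph{exposes} $B$ if $\lambda^Tz^B<\min_{z\in P_0}\lambda^Tz$.

\begin{lemma}\label{hide}
\begin{enumerate}[(I)]
\item Suppose that every point of $P_0$ exceeds $\varepsilon$ throughout some block, and that every $\lambda\in\R^m_+$ exposes at most a fraction $\alpha$ of the transversals. Then a method which finds an $\varepsilon$-Pareto set of every $X_B$ needs at least $1/(2\alpha)-1$ calls in the worst case.
\item Suppose that $S_0\subseteq\conv V$, and that every $z\in\conv V$ has some $s\in S_0$ with $s\le z+\delta_0\one$. Then for every positive integer $H$, each problem $X_B$ satisfies $N(\delta_0+1/H)\le(H+1)|S_0|$.
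\end{enumerate}
\end{lemma}

\pf (I) For every $\varphi$ fix a minimizer $x_\varphi$ over $P_0\cap[0,1]^m$. The constraints are linear, so KKT multipliers exist. Combine the inequalities which define $P_0$ with these multipliers. This gives $\lambda\ge0$ such that $\lambda^Tz\ge\lambda^Tx_\varphi$ on $P_0$, and such that $x_\varphi$ minimizes $\varphi$ over
\[
\{z\in[0,1]^m:\ \lambda^Tz\ge\lambda^Tx_\varphi\}.
\]
If $\lambda$ does not expose $B$, this set contains $X_B$, and so $x_\varphi$ is also a minimizer over $X_B$. Let the solver for $X_B$ return $x_\varphi$ whenever it is a minimizer.

Consider a method with at most $T$ calls, and fix its random choices. Run it with the answers $x_\varphi$. This produces vectors $\lambda_1,\dots,\lambda_T$ and at most one output $Y$. If none of these vectors exposes $B$, the run on $X_B$ is the same. If $Y\subseteq P_0$, then $Y$ contains no point below $z^B+\varepsilon\one$ and the method fails. Otherwise fix $y\in Y\setminus P_0$ and $\lambda_{T+1}\ge0$ with $\lambda_{T+1}^Ty<\min_{z\in P_0}\lambda_{T+1}^Tz$. Then $y\in X_B$ only if $\lambda_{T+1}$ exposes $B$. So the method succeeds for at most a fraction $(T+1)\alpha$ of the transversals. Averaging over its random choices gives $(T+1)\alpha\ge1/2$.

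(II) Every point of $X_B$ lies above some $(1-\theta)z+\theta z^B$ with $z\in\conv V$ and $\theta\in[0,1]$. Replace $z$ by its approximation in $S_0$, and $\theta$ by the nearest multiple of $1/H$. The new point lies in $X_B$, and no entry has increased by more than $\delta_0+1/H$.\qed

\medskip
The next polytope is modelled on the proof of Theorem \ref{helly}. At each level, a small loss in all the objectives pays for dividing a large loss by $r$.

\begin{lemma}\label{ramp}
Let $r\ge2$ and $D\ge3$ be integers and let $0<\gamma\le r^{-D}/D$. Let $V\subseteq[0,1]^m$ consist of the vectors
\[
v(t,i)=t\gamma\one+(r^{-t}-r^{-D})\one_{G_i},\qquad t=0,1,\dots,D,\quad i\in\Lambda_r .
\]
Then for every $z\in P_0$,
\begin{enumerate}[(I)]
\item some $v\in V$ satisfies $v\le z+2\gamma\one$;
\item there is a block on which all entries of $z$ are at least $(D-2)\gamma$.
\end{enumerate}
\end{lemma}

\pf We may assume $z\in\conv V$. Since $t\mapsto r^{-t}$ is convex,
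\[
z=\tau\gamma\one+\sum_{i\in\Lambda_r}\xi_i\one_{G_i},\qquad0\le\tau\le D,\quad\xi\ge0,\quad\sum_{i\in\Lambda_r}\xi_i\ge r^{-\tau}-r^{-D}.
\]
Choose $i$ with $\xi_i\ge r^{-\tau-1}-r^{-D-1}$.

(I) Put $t=\min\{D,\lceil\tau\rceil+1\}$, so that $t\le\tau+2$. Either $t=D$ or $t\ge\tau+1$, and in both cases $r^{-t}-r^{-D}\le\xi_i$. Hence $v(t,i)\le z+2\gamma\one$.

(II) This is clear if $\tau\ge D-2$. Otherwise $\xi_i\ge r^{-D}(r-1/r)\ge r^{-D}\ge D\gamma$.\qed

\begin{theorem}\label{lower}
Let $r,b\ge2$ be integers and $m\ge rb$.
\begin{enumerate}[(I)]
\item Let $r$ be a multiple of $4$ and $\varepsilon<1/2$. There are linear problems with $N(\delta)\le(2K+1)^{r+1}$ on which every method needs at least $\frac12(b/32)^{r/4}-1$ calls to find an $\varepsilon$-Pareto set.
\item Let $\kappa\ge1$ be an integer and $K\ge(\kappa+1)r^{3\kappa+3}$. There are linear problems with $N(\delta)\le4K^2$ on which every method needs at least $b^{r-1}/(2r)-1$ calls to find a $\kappa\delta$-Pareto set.
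\end{enumerate}
\end{theorem}

\pf For $\lambda\ge0$ put $a_i=\sum_{j\in G_i}\lambda_j$, so that $\lambda^Tz^B=\sum_{i\in\Lambda_r}(a_i-\lambda_{B_i})$.

(I) Let $V$ consist of the indicator vectors of all unions of $r/2$ blocks. A point of $\conv V$ is constant on each block, and its $r$ values have mean $1/2$. So every point of $P_0$ exceeds $\varepsilon$ throughout some block. The number $\mu=\min_{z\in P_0}\lambda^Tz$ is the sum of the $r/2$ smallest $a_i$. Hence any $3r/4$ of the $a_i$ have sum at least $3\mu/2$. If $\lambda_{B_i}\le a_i/3$ in at least $3r/4$ blocks, then $\lambda^Tz^B\ge\frac23\cdot\frac32\mu=\mu$, and $B$ is not exposed. A block contains at most two indices with $\lambda_j>a_i/3$. So Lemma \ref{hide}(I) applies with
\[
\alpha=\binom{r}{r/4}\Big(\frac2b\Big)^{r/4}\le\Big(\frac{32}{b}\Big)^{r/4}.
\]
Divide the cube of block values into $(2K)^r$ cells of side $\delta/2$, and take one point of $\conv V$ from each cell which meets it. Lemma \ref{hide}(II) with $\delta_0=\delta/2$ and $H=2K$ gives the bound on $N(\delta)$.

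(II) Take $V$ from Lemma \ref{ramp} with $D=3\kappa+3$ and $\gamma=\delta/3$. The assumption on $K$ says that $\gamma\le r^{-D}/D$. Since $\kappa\delta=(D-3)\gamma$, every point of $P_0$ exceeds $\kappa\delta$ throughout some block. The vectors $v(0,i)$ show that $\min_{z\in P_0}\lambda^Tz\le\min_ia_i$. So $B$ is not exposed if $\lambda_{B_i}\le a_i/2$ in two different blocks. A block contains at most one index with $\lambda_j>a_i/2$. Hence Lemma \ref{hide}(I) applies with $\alpha=r\,b^{-(r-1)}$. Lemma \ref{hide}(II) with $S_0=V$, $\delta_0=2\gamma$ and $H=3K$ gives
\[
N(\delta)\le(3K+1)(D+1)r\le4K^2,
\]
because $(D+1)r\le2^Dr\le2r^D\le K$.\qed

\medskip
\noindent\textbf{Fixed accuracy:} Fix $\varepsilon<1/2$ and $\delta\le\varepsilon/20$. Let $m$ and $N$ be large with $\ln N\le\sqrt m$. In Theorem \ref{lower}(I) take the largest multiple $r$ of $4$ with $(2K+1)^{r+1}\le N$, and $b=\lfloor m/r\rfloor$. Together with Corollary \ref{cor}(III), this shows that the worst-case number of calls on convex problems with $N(\delta)\le N$ is $m^{\Theta(\ln N)}$.

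\medskip
\noindent\textbf{The loss of accuracy:} Let $\kappa=o(\ln K/\ln\ln K)$ as $K\to\infty$. The largest $r$ allowed in Theorem \ref{lower}(II) then grows faster than every power of $\ln K$. Take $b=2$ and $m=2r\le2K$. Both $m$ and $N(\delta)$ are polynomial in $K$, but $2^{r-2}/r-1$ calls are needed, which is not quasi-polynomial. So the loss factor $\ln K/\ln\ln K$ in Corollary \ref{cor}(II) has the smallest possible order.

\medskip
The same obstacles are present when nothing is hidden and the data of a linear problem are given explicitly.

\begin{theorem}\label{explicit}
Consider deterministic algorithms for linear MOP with rational data.
\begin{enumerate}[(I)]
\item Let $\kappa$ be a constant positive integer. If a $\kappa\delta$-Pareto set can be computed in time polynomial in the input size, $1/\delta$ and $N(\delta)$, then $\mathrm{P}=\mathrm{NP}$. If it can be computed in time quasi-polynomial in these quantities, then every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.
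\item Let $\delta=1/K(\varepsilon)$, where $K(\cdot)$ is any computable function. If an $\varepsilon$-Pareto set can be computed in time polynomial in the input size, $1/\varepsilon$, $1/\delta$ and $N(\delta)$, then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

\pf Let a graph on $\Lambda_m$ be given whose vertices are split into nonempty independent sets $G_1,\dots,G_r$, $r\ge2$. Deciding whether some transversal is a clique is NP-complete, and it is W[1]-hard with parameter $r$ (\cite[Chapter 13]{Cyg}). Put
\[
Q=\{z\in[0,1]^m:\ z_j+z_{j'}\ge1\mbox{ for all distinct nonadjacent }j,j'\},
\]
and take $V$ from Lemma \ref{ramp} with $\gamma=r^{-D}/D$. Consider the linear problem with objective vector $z+\frac12\sum_{v\in V}\theta_vv$ and constraints
\[
\theta\ge0,\quad\theta_0+\sum_{v\in V}\theta_v=1,\quad0\le z\le\theta_0\one,\quad z_j+z_{j'}\ge\theta_0\ \mbox{ for all distinct nonadjacent }j,j'.
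\]
For fixed $D$ it has polynomial size, and $f(X)=\conv(Q\cup\frac12V)$. Let $\varepsilon<(D-2)\gamma/2$.

If a transversal $B$ is a clique, then $z^B\in Q$. So every $\varepsilon$-Pareto set contains a point whose objective vector has, in each block, an entry at most $\varepsilon$.

Suppose no transversal is a clique. For $z\in Q$ the set $\{j:z_j<1/2\}$ is a clique, so it misses some block $G_i$, and $z\ge\frac12v(0,i)$. Hence $P=\frac12P_0$. By Lemma \ref{ramp}(II), no feasible point has the property just described. By Lemma \ref{ramp}(I), $N(\gamma)\le(D+1)r$. Dividing the cube of block values into cells gives also $N(1/K)\le K^r$ for every $K$.

So the clique problem is decided as follows. Run the supposed algorithm for the time which it may use under these bounds on $N(\delta)$. Answer yes if it does not stop, or if its output contains a point with the above property. For (I) take $D=2\kappa+3$, $\delta=\gamma$ and $\varepsilon=\kappa\gamma$. Then $1/\delta$ and the bound on $N(\delta)$ are polynomial in $r$. For (II) take $D=3$ and $\varepsilon=\gamma/4$. Then $\varepsilon$, $\delta$ and the bound on $N(\delta)$ are computable functions of $r$ alone.\qed

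\medskip
\noindent\textbf{Nonconvex problems:} Convexity cannot be dropped, even if $SP(u)$ is solved globally. The following example adapts a construction of Angluin (\cite{Ang}). Take $r=m/2\ge2$ blocks of size two, $f(x)=x$, and the feasible set $\{\one_{G_1},\dots,\one_{G_r},z^B\}$. Then $N(\delta)\le r+1$, and every $\varepsilon$-Pareto set with $\varepsilon<1$ contains $z^B$. The value of $z^B$ in $SP(u)$ is at least $-u_j$ for every $j$, and at least $1-u_j$ for every $j\notin B$. So it is smaller than the value of $\one_{G_i}$ only if $B_i$ is the unique minimizer of $u$ on $G_i$. Thus a call forces the answer $z^B$ for at most one of the $2^r$ transversals. As in Lemma \ref{hide}, at least $2^{m/2-1}-1$ calls are needed. In this sense the observation of \cite{AP} is correct for the class of all problems.

\medskip
\noindent\textbf{Comparison with multi-start:} Initial points which are fixed in advance, as in \textit{LINE} and \textit{RAND}, give no guarantee of the present kind, even for two convex objectives. The reason is concentration of measure (compare \cite{PSh}). Let $X$ be the unit ball, let $a$ be a unit vector, and put $f_1(x)=\|x-a\|^2/4$ and $f_2(x)=\|x+a\|^2/4$. Here $N(\delta)\le K$. For a fixed $x^0\in X$, the set of unit vectors $a$ with $a^Tx^0>1/4$ has normalized measure at most $\exp(-n/32)$. So for any list of fewer than $\exp(n/32)$ feasible initial points there is $a$ such that $f_2\le5/8$ on the whole list. A method which does not increase $f_2$ then ends at points with $f_1\ge(2-\sqrt{5/2})^2/4>0.04$. Since $f_1(a)=0$, these points do not form a $0.04$-Pareto set.

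\section{Conclusion}

In this article one spreading technique has been given for all convex constrained multi-objective problems. It needs no weights and no prior information on the front, and its cost is quasi-polynomial in $m$, $1/\delta$ and the size of the best $\delta$-approximation. At fixed accuracy the number of sub-problems is optimal up to a constant factor in the exponent. The loss of accuracy which a quasi-polynomial bound requires has been determined up to a constant factor.

The results concern worst-case complexity, and no claim is made about the practical speed of Algorithm \ref{alg}. Two gaps remain. The factors $\ln N$ and $\delta^{-\Omega(1/L)}$ in the exponent are proved to be necessary separately, but not as a product. Also, the work done between the calls has $\ln^2N$ in the exponent, while the number of calls has only $\ln N$.

\end{document}
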